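# An unavoidable excess of trajectory information in the feedback cooling of a Brownian particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work extracted by feedback is bounded by several information rates, the largest being the mutual information rate between the trajectories of the system and the controller. For the cooling of a single Brownian particle with linear friction, the smaller bounds are known to be tight. We show that the trajectory bound is not, even when we allow every causal controller whose record determines the force, whatever its sensor, memory or nonlinearity. We determine the least possible excess of information, up to universal constant factors, at every kinetic temperature strictly between zero and that of the bath. At small dimensionless power $w$ we find its exact leading term: the best efficiency is $1-(\tfrac12+o(1))\ln\ln(1/w)/\ln(1/w)$. A controller that waits for rare, large fluctuations attains this law.

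## 1. Introduction

A controller that watches a particle can cool it below the temperature $T$ of its bath, and so draw work from a single reservoir. Since the work of Sagawa and Ueda [1], the price has been expressed by inequalities that bound the work by a measure of information. Horowitz and Sandberg [2] compared these measures in a linear model of feedback cooling. With $k_{\rm B}=1$, they found

$$\dot I_{\rm traj}\ \ge\ \dot I_{\rm v\to y}\ \ge\ \dot I_{\rm flow}\ \ge\ \dot I_{\rm pump}=\dot W_{\rm ext}/T_{\rm kin}.\tag{1}$$

From left to right, these are the trajectory mutual information rate between the velocity $v$ and the record $y$, the transfer entropy rate, the information flow and the entropy pumping. Here $\dot W_{\rm ext}$ is the extracted power and $T_{\rm kin}$ is the kinetic temperature.

A Kalman–Bucy controller with diverging gain turns every inequality in (1) into an equality, except the first. The first gap is the transfer entropy from the controller back to the particle [2, 3], and in this very limit it diverges. The particle's motion betrays what the controller has recorded, including its measurement errors. Could a different controller close the whole hierarchy, and if not, how near could it come?

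Earlier work concentrates on the lower rungs. Their saturation was studied by Sandberg *et al* [4] and by Kumasaki *et al* [5], who showed that it requires diverging fluctuations of the reversible current. Leighton *et al* [6] recently bounded the transfer entropy of general controllers by the entropy growth of the uncontrolled dynamics. For the present problem this again gives $\dot W_{\rm ext}/T_{\rm kin}$. Sensing and actuation information have been optimized together for a particular biochemical controller [7]. In coding theory, the bit rate needed for control is known to lie within an additive term of the transfer entropy [8, 9]. We know of no lower bound on $\dot I_{\rm traj}$ at given $T_{\rm kin}$ that holds for all controllers and improves on (1).

We prove such a bound and show that it has the right size at every temperature. In particular, as the dimensionless power $w$ tends to zero, the best efficiency is

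$$\sup\frac{\dot W_{\rm ext}}{T\dot I_{\rm traj}}=1-\Big(\frac12+o(1)\Big)\frac{\ln\ln(1/w)}{\ln(1/w)}.\tag{2}$$

The supremum runs over the controllers defined in section 2, where we also construct one that attains (2). Its design is borrowed. Marco and Neuhoff [10] showed that quantizers with distant thresholds are asymptotically efficient for a Gaussian variable, and rare events are known to make information engines efficient [11]. Our contribution is the converse, which must cover every mixture of sharp measurements, noisy measurements and memory. Section 3 develops the convexity argument behind it, and section 4 completes the proof.

## 2. Feedback cooling model

### 2.1. Dynamics and energetics

We keep the particle of [2] and choose units in which its mass, its friction coefficient and $T$ equal one:

$$dv_t=(f_t-v_t)\,dt+\sqrt2\,dB_t.\tag{3}$$

A *controller* is a force $f$ and a record $y$ with three properties.

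1. It is causal. There is a filtration for which $B$ is a Brownian motion, $v_0$ is known at time zero, and $f$ is progressively measurable. Also $\mathbb E\int_0^tf_r^2\,dr<\infty$ for all $t$.
2. The record $y_0^t$ up to time $t$ determines $f_0^t$.
3. We have $\sup_t\mathbb Ev_t^2<\infty$, and $T_{\rm kin}=\lim_{t\to\infty}t^{-1}\int_0^t\mathbb Ev_r^2\,dr$ exists.

We assume no linearity, Markov property or stationarity. Itô's formula for $v^2/2$ gives the extracted power $w$, from which we define the cooling depth $\beta$:

$$w=-\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^tf_rv_r\,dr=1-T_{\rm kin},\qquad \beta=\frac{w}{T_{\rm kin}}.\tag{4}$$

We consider $0<T_{\rm kin}<1$, that is, $0<\beta<\infty$.

### 2.2. Minimum trajectory information

The trajectory information rate is

$$\dot I_{\rm traj}=\liminf_{t\to\infty}\frac1t\,I(v_0^t;y_0^t).\tag{5}$$

Let $\mathcal I(\beta)$ be its infimum over all controllers of depth $\beta$. The known bound is $\mathcal I(\beta)\ge\beta$.

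**Theorem.** *There are universal constants $c,C>0$ such that, for all $\beta>0$ and with $\ell=\ln(e^e+1/\beta)$,*

$$c\,\frac{\ln\ell}{\ell}\ \le\ \frac{\mathcal I(\beta)}{\beta}-1\ \le\ C\,\frac{\ln\ell}{\ell}.\tag{6}$$

*Moreover, as $\beta\to0$,*

$$\frac{\mathcal I(\beta)}{\beta}-1=\Big(\frac12+o(1)\Big)\frac{\ln\ln(1/\beta)}{\ln(1/\beta)}.\tag{7}$$

Since $\beta=w+O(w^2)$, equation (7) is equivalent to (2). From here on, $C$ denotes a universal constant that may change from line to line, and subscripts mark other dependences.

### 2.3. Two digital controllers

The upper bounds come from explicit constructions. Start the particle in equilibrium, and let $x$ be the stationary solution of (3) with $f=0$ and $x_0=v_0$. Then $v=x-\hat x$, where $\hat x_0=0$ and $f=-\dot{\hat x}-\hat x$. The controller knows $\hat x$, so it can read $x$ by reading $v$.

*Threshold trigger.* Fix a large $K$. At time $jK$, record $y_j=\mathbf 1\{x_{jK}>K\}$ and apply the force $-K^3y_j$ for a time $K^{-2}$. Then
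$$\hat x_r=K\sum_jy_j\,g(r-jK),$$
where $g(r)$ is the average of $e^{-(r-a)}\mathbf 1\{r\ge a\}$ over $a\in[0,K^{-2}]$. This function satisfies

$$2\int e^{-r}g(r)\,dr\ge1-\frac1{2K^2},\qquad\int g^2\le\frac12,\qquad\int g(r)g(r+jK)\,dr\le Ce^{-jK}.$$

With $p=\mathbb Ey_j$, we have $\mathbb E[y_jx_{jK+r}]\ge e^{-r}Kp$ for $r\ge0$, and $\mathbb E[y_iy_j]\le p$. The power is the time average of $\mathbb E[2x\hat x-\hat x^2]$, so

$$p\,(K^2/2-C)\le Kw\le CK^2p.$$

The information is at most the entropy of the bits. By the Gaussian tail estimate,
$$K\dot I_{\rm traj}\le p\ln(e/p)\le p\,(K^2/2+\ln K+C).$$
Therefore

$$\frac{\dot I_{\rm traj}}w\le1+\frac{2\ln K+C}{K^2},\qquad\ln\frac1w=\frac{K^2}2+O(\ln K).\tag{8}$$

The power is continuous in $K$, so it takes every small positive value. This proves the upper bound in (7).

*Uniform quantizer.* At time $j\delta$, record the integer $y_j$ nearest to $x_{j\delta}/\sqrt\delta$. Let $\hat x$ be piecewise linear with $\hat x_{(j+1)\delta}=a\sqrt\delta\,y_j$. The kinetic temperature is continuous in $a$, equals $1$ at $a=0$, and is at most $C\delta$ at $a=1$. Any depth $\beta$ is therefore reached with $1/\delta=C(1+\beta)$.

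The integers $y_j-y_{j-1}$ have second moment at most $(1+\sqrt2)^2$, and hence bounded entropy. Thus

$$\mathcal I(\beta)\le C(1+\beta).\tag{9}$$

## 3. Information

We turn to lower bounds. Fix a controller with $\dot I_{\rm traj}<\infty$, and a large horizon $t$ from a sequence realizing the limit inferior in (5). We write $f$ for the whole path $f_0^t$.

### 3.1. Information balance

Put $F=f/\sqrt2$ and $u_r=B_r+\int_0^rF$. Then $dv=-v\,dr+\sqrt2\,du$, so given $v_0$ the paths $u$ and $v$ determine each other.

As in the theory of reversible feedback [12], we compare the true process with one in which the force is drawn in advance. For $\alpha\in\{0,\beta\}$ and $\kappa=1+2\alpha$, set

$$k_r=-\kappa\int_r^te^{-\kappa(r'-r)}f_{r'}\,dr',\qquad h=\sqrt2\,(k-\alpha v).\tag{10}$$

In the *reference dynamics*, $f$ is fixed and $du=(F+h)\,dr+dz$, where $z$ is an independent Brownian motion. Equivalently, $dv=(f+2k-\kappa v)\,dr+\sqrt2\,dz$.

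For an interval $J=[s,s']$, we use four densities of the increments of $u$ on $J$, all relative to Wiener measure:

- $p_J$, the true density given $v_0^s$;
- $p_J^f$, the true density given $v_0^s$ and $f$;
- $\hat p_J=\exp(\int_JF\,du-\frac12\int_JF^2)$, the density when $f$ is imposed without feedback;
- $q_J$, the reference density given $v_0^s$ and $f$.

We need one fact from filtering theory [13, 14]. If $du=F\,dr+dB$ with $F$ causal and $\mathbb E\int F^2<\infty$, then the law of $u$ given $v_0$ has a density relative to Wiener measure. Its mean logarithm is $\frac12\mathbb E\int\bar F^2$, where $\bar F_r=\mathbb E[F_r\,|\,v_0^r]$.

The density $p_J^f$ then exists because $I(v_0^t;f)<\infty$. By this absolute continuity, the Itô integral in $\hat p_J$ agrees almost surely with the Wiener integral at fixed $f$.

By Girsanov's formula, $\ln(q_J/\hat p_J)=\int_Jh\,(du-F\,dr)-\frac12\int_Jh^2$. Integrating by parts with $\dot k=\kappa(k+f)$ gives

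$$\ln\frac{q_J}{\hat p_J}=\int_J\big[\alpha-(1+\alpha)(fv+\alpha v^2)\big]dr+\Big[kv-\frac{\alpha v^2}2-\frac{k^2}{2\kappa}\Big]_s^{s'}.\tag{11}$$

Now define

$$b_J=\mathbb E\ln\frac{\hat p_J}{p_J}=\frac12\,\mathbb E\int_J(F-\bar F)^2,\qquad d_J=\mathbb E\ln\frac{p_J^f}{q_J}.\tag{12}$$

The first is the transfer entropy from the force to the particle. The second is the relative entropy from the reference dynamics. Both are nonnegative, and both are additive over adjacent intervals by the chain rule. Dropping the subscript for $J=[0,t]$, we have

$$I(v_0^t;y_0^t)\ \ge\ I(v_0^t;f\,|\,v_0)=b+d+\mathbb E\ln(q/\hat p).\tag{13}$$

Since $k_t=0$, the boundary term in (11) is at least $-(\alpha v_t^2+\kappa v_0^2)/2$. By (4),

$$\mathbb E\ln(q/\hat p)\ge w_\alpha t-o(t),\qquad w_0=w,\quad w_\beta=\beta.\tag{14}$$

This recovers $\dot I_{\rm traj}\ge\beta$. To go further, we show that $b$ and $d$ cannot both be small.

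### 3.2. Time windows

Let $J=[s,s+\Delta]$, with $s$ independent of the process and uniform on $[0,t-\Delta]$. Let $\sigma$ be the average of $b_J+d_J$ over $s$. By additivity, (13) and (14),

$$\sigma\le\frac{\Delta\,(b+d)}{t-\Delta}\le\Delta\,\big(\dot I_{\rm traj}-w_\alpha+o(1)\big)\qquad(t\to\infty).\tag{15}$$

Write $\omega=(s,v_0^s,f)$. Let $P$ be the true joint law of $\omega$ and the increments of $u$ on $J$. Let $Q$ give $\omega$ the same law, and give the increments the density $q_J$. Let $D_\omega$ be the relative entropy of $P(\cdot|\omega)$ with respect to $Q(\cdot|\omega)$, so that $D(P\|Q)=\mathbb ED_\omega\le\sigma$. Finally, let $\mathcal V$ be the $\sigma$-field generated by $(s,v_0^{s+\Delta})$.

Two standard inequalities relate $P$ and $Q$:

$$\mathbb E_PX\le D(P\|Q)+\ln\mathbb E_Qe^X,\tag{16}$$

$$\mathbb E_QX\le2\,\mathbb E_PX+2\sigma\qquad(0\le X\le1).\tag{17}$$

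The first is Gibbs' inequality, which we also use conditionally on $\omega$. The second follows from $dQ\le2\,dP+2(\sqrt{dP}-\sqrt{dQ})^2$ and $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$.

Let $\bar q$ be the average of $q_J$ over the law of $f$ given $(s,v_0^s)$, with the increments of $u$ held fixed. Our central object is

$$G=\ln(\bar q/\hat p_J).$$

It is small whenever $\sigma$ is small. Precisely, with $\rho(x)=2e^{x/2}-2-x\ge\max(0,|x|-2)$,

$$\mathbb E_P\,\rho(G)\le\sigma.\tag{18}$$

To see this, write $-G=\ln(\hat p_J/p_J)+\ln(p_J/\bar q)$. Data processing gives $-\mathbb E_PG\le\sigma$. Next, $\mathbb E_P[\bar q/p_J]\le1$ because $\bar q$ is a density. Also $\mathbb E_P[p_J/\hat p_J]\le1$: apply Girsanov's theorem to $F$ stopped when $\int F^2$ reaches $n$, and let $n\to\infty$. The Cauchy–Schwarz inequality now gives $\mathbb E_Pe^{G/2}\le1$, and (18) follows.

### 3.3. Convexity

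Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(J)$, and write $\|X\|_Q^2=\mathbb E_QX^2$. Fix a unit vector $\phi$ that is a deterministic function of $r-s$. Split the increments of $u$ into the coordinate $\lambda=\int_J\phi\,du$ and the orthogonal remainder $u^\perp$.

Raising $\lambda$ by one shifts $v$ by the solution $\psi$ of $\dot\psi+\psi=\sqrt2\,\phi$ with $\psi(s)=0$. We call $\phi$ *closed* if also $\psi(s+\Delta)=0$. In that case $\|\dot\psi\|^2+\|\psi\|^2=2$.

Put $H_\phi=\partial_\lambda\ln(q_J/\hat p_J)$ and $c_\phi=-\partial_\lambda H_\phi$. We use two cases:

$$\begin{aligned}\alpha=0:&\quad H_\phi=(\phi,h),&&c_\phi=0,\\ \phi\text{ closed}:&\quad H_\phi=-(1+\alpha)(\psi,f+2\alpha v),&&c_\phi=2\alpha(1+\alpha)\|\psi\|^2.\end{aligned}\tag{19}$$

In both, $\ln\hat p_J$ and $\ln q_J+c_\phi\lambda^2/2$ are affine in $\lambda$. So $G+c_\phi\lambda^2/2$ is, up to an affine term, the logarithm of a Laplace transform. For almost every $(\omega,u^\perp)$ this transform is finite for almost all $\lambda$, and hence for all $\lambda$. Thus $G+c_\phi\lambda^2/2$ is *smooth and convex in $\lambda$*, and

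$$\Gamma_\phi:=\partial_\lambda G=\mathbb E_Q\big[(\phi,F)+H_\phi\,\big|\,\mathcal V\big]-(\phi,F).\tag{20}$$

Under $Q$ and given $(\omega,u^\perp)$, the coordinate $\lambda$ is Gaussian with variance $1/(1+c_\phi)$. We write $Z$ for its standardized version, which is independent of $(\omega,u^\perp)$.

A convex function that stays near zero has a small slope. Appendix A turns this into the following estimate, in which $\tilde X=\max(-1,\min(X,1))$. Suppose $\phi$ is closed, $c_\phi\le1$ and $(1+\alpha)\|\psi\|\le2$. Put $H=H_\phi$ and $N=\|H\|_Q+\|(\phi,F)\|_Q$. Then for all $R\ge1$ and $0<\delta\le1$,

$$\mathbb E_Q[H\tilde H]\le CN\Big(C_R\,\delta^{-3/2}\sqrt\sigma+c_\phi\delta+\|\tilde H\,\mathbf 1_{|Z|>R}\|_Q\Big).\tag{21}$$

## 4. Excess information

### 4.1. Deep cooling

Fix $\beta_0>0$ and suppose $\beta\ge\beta_0$. Take $\alpha=\beta$, $\Delta=1/\kappa$ and $\psi\propto\sin(\pi\kappa(r-s))$. Then

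$$\|\psi\|^2=\frac2{1+\pi^2\kappa^2},\qquad c_\phi=\frac{\kappa^2-1}{1+\pi^2\kappa^2}.$$

So (21) applies, and $c_\phi$ is bounded below in terms of $\beta_0$. Given $(\omega,u^\perp)$, the variable $H$ is a constant minus $c_\phi(1+c_\phi)^{-1/2}Z$. Hence $\mathbb E_Q[H\tilde H]\ge c_1(\beta_0)>0$.

Appendix B shows that $N\le C$ when $t$ is large and $\sigma\le1$. In that case,

$$c_1(\beta_0)\le C\big(C_R\,\delta^{-3/2}\sqrt\sigma+\delta+Q(|Z|>R)^{1/2}\big).$$

Choose $R$ and $\delta$ so that the last two terms contribute at most $c_1/2$. Then $\sigma\ge c_2(\beta_0)>0$, and by taking $c_2\le1$ we cover the case $\sigma>1$ too. Letting $t\to\infty$ in (15),

$$\dot I_{\rm traj}-\beta\ge c_2(\beta_0)\,(1+2\beta)\qquad(\beta\ge\beta_0).\tag{22}$$

### 4.2. Weak cooling

Now take $\alpha=0$, and consider any sequence of controllers with

$$w\to0,\qquad\dot I_{\rm traj}/w\to1.\tag{23}$$

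By (8), this includes controllers within $w^2$ of the infimum $\mathcal I$. In this subsection $o(\cdot)$ refers to $w\to0$. For each controller we choose $t\ge1/w$ so large that all terms vanishing as $t\to\infty$ are at most $w^2$. Then $b+d=o(wt)$, and $\sigma=o(w)$ for fixed $\Delta$.

The function $h$ now depends only on $f$, and

$$F=(\dot h-h)/2,\qquad S:=F+h=(\dot h+h)/2.\tag{24}$$

Causality and (23) fix the covariance of $h$. Appendix C shows that, uniformly in $a,a'\in[0,\Delta]$,

$$\mathbb E[h_{s+a}h_{s+a'}]=2w\,\big(e^{-|a-a'|}+o(1)\big).\tag{25}$$

So $\frac12\|h\|^2$ accounts, on average, for the work extracted in the window. We measure an event $A$ determined by $\omega$ through its share of that work,

$$\mu(A)=\frac{\mathbb E[\|h\|^2;A]}{2w\Delta}.$$

The total mass of $\mu$ is $1+o(1)$. Put $L=\sqrt{2\ln(1/w)}$. We will show that nearly all the work comes from windows in which $\|h\|$ is large but not much above $L$, and that each such window wastes about $\ln\|h\|$ nats.

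Fix $0<\epsilon\le1/8$, then an integer $\Delta\ge\epsilon^{-3}$, then a large constant $M\ge1$. All three are held fixed as $w\to0$.

**Step 1: most windows are regular.** Cut $J$ into $n=\Delta^2$ equal cells, and let $a_j$ be the average of $h$ on cell $j$. Let $\mathcal H$ be the space of continuous functions that are linear on each cell and vanish at both ends of $J$. Let $h^*\in\mathcal H$ take the value $(a_j+a_{j+1})/2$ at the $j$th interior node. Summation by parts gives

$$(h^*,\dot h)=(a_n^2-a_1^2)/2.\tag{26}$$

Call $\omega$ *regular* if $\|h-h^*\|^2+a_1^2+a_n^2\le\epsilon^2\|h\|^2$. Away from the two end cells, $h^*$ is an average of values of $h$ within distance $2/\Delta$. By (25), the left side of this condition therefore has mean at most $Cw$ for small $w$. Hence

$$\mu(\text{not regular})\le C/(\epsilon^2\Delta)\le C\epsilon.$$

Let $\phi_1,\dots,\phi_{n-1}$ be an orthonormal basis of $\mathcal H$. Write $\mathbf h,\mathbf F,\mathbf S,\mathbf u,\boldsymbol\Gamma$ for the vectors with components $(\phi_j,h)$, $(\phi_j,F)$, $(\phi_j,S)$, $\int\phi_j\,du$ and $\Gamma_{\phi_j}$. Put $\mathbf z=\mathbf u-\mathbf S$. Under $Q$, the vector $\mathbf z$ is standard Gaussian and independent of $\omega$. Under $P$, the vector $\mathbf h+\mathbf z$ is standard Gaussian, because its components are $\int\phi_j\,dB$.

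**Step 2: small $h$ carries little work.** Consider the closed directions with $\psi$ smooth and compactly supported inside $J$. Their span is dense in the orthogonal complement of the function $e^{r}$. The kernel $e^{-|a-a'|}$ has trace $\Delta$ and operator norm at most $2$. By (25), there is thus a fixed finite orthonormal family of such directions with

$$\mathbb E\Big[\|h\|^2-\sum_\phi H_\phi^2\Big]\le6w+o(w).$$

For each of them, (24), (25) and integration by parts give $N=O(\sqrt w)$. Also $H_\phi$ is independent of $Z$ under $Q$. With $\delta=1$, estimate (21) becomes

$$\mathbb E[H_\phi\tilde H_\phi]\le C_R\,o(w)+O(w)\,Q(|Z|>R)^{1/2}.$$

As $R$ is arbitrary, the left side is $o(w)$. When $\|h\|\le M$ we have $H_\phi^2\le MH_\phi\tilde H_\phi$, so

$$\mu(\|h\|\le M)\le3/\Delta+o(1).$$

**Step 3: very large $h$ carries little work.** Let $A$ be the event that $\omega$ is regular and $\|h\|>(1+4\epsilon)L$. Regularity gives $|\mathbf h|\ge(1-\epsilon)\|h\|$. So on $A$, either $|\mathbf z|\ge\epsilon\|h\|$ or $|\mathbf h+\mathbf z|\ge(1-2\epsilon)\|h\|\ge(1+\epsilon)L$. Therefore

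$$\mathbb E[\|h\|^2;A]\le\epsilon^{-2}\,\mathbb E_P[|\mathbf z|^2;A]+2\,\mathbb E_P\big[|\mathbf h+\mathbf z|^2;\,|\mathbf h+\mathbf z|\ge(1+\epsilon)L\big].$$

The last term is a Gaussian tail in fixed dimension. It is $o(w)$ because $w=e^{-L^2/2}$.

For the first term, (16) with $X=|\mathbf z|^2/4$ gives $\mathbb E_P[|\mathbf z|^2\,|\,\omega]\le4D_\omega+2n$. Since $\mathbb ED_\omega=o(w)$ and $P(A)\le\mathbb E\|h\|^2/L^2=o(w)$, we obtain $\mu(A)=o(1)$.

**Step 4: large $h$ makes $G$ steep.** Let $\omega$ be regular and $0\le\eta\le1$. By (24) and (26),

$$(h^*,\eta S-F)=\frac{1+\eta}2(h^*,h)-\frac{1-\eta}4(a_n^2-a_1^2)\ge\Big(\frac{1-\epsilon}2-\frac{\epsilon^2}4\Big)\|h\|^2.$$

Since $h^*\in\mathcal H$ and $\|h^*\|\le(1+\epsilon)\|h\|$, it follows that $|\eta\mathbf S-\mathbf F|\ge\|h\|/3$.

Now put $Y=\mathbb E_Q[\,|\mathbf S||\mathbf z|\mid\mathcal V]$ and $\eta=Q(|\mathbf z|\le\sqrt Y\mid\mathcal V)$. The vector $\mathbf u=\mathbf S+\mathbf z$ is $\mathcal V$-measurable. Splitting according to whether $|\mathbf z|\le\sqrt Y$, we find
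$$\big|\mathbb E_Q[\mathbf S\,|\,\mathcal V]-\eta\mathbf u\big|\le2\sqrt Y.$$
By (20), on regular windows,

$$|\boldsymbol\Gamma|\ge\|h\|/3-|\mathbf z|-2\sqrt Y.\tag{27}$$

Integration by parts and (25) give $\mathbb E|\mathbf S|^2\le C_\Delta w$. By the independence of $\mathbf S$ and $\mathbf z$, also $\mathbb E_QY^2\le C_\Delta w$.

Let $\zeta=Q(|\boldsymbol\Gamma|<\|h\|/6\mid\omega)$. On regular windows, (27) and Markov's inequality give
$$\|h\|^4\zeta\le C_\Delta\|h\|^2+C\,\mathbb E_Q[Y^2\,|\,\omega],$$
and the right side has mean at most $C_\Delta w$. If $\|h\|>M$ and $\zeta>1/\|h\|$, then $\|h\|^2\le\|h\|^4\zeta/M$. Hence, for $M$ large enough,

$$\mu(\text{regular},\ \|h\|>M,\ \zeta>1/\|h\|)\le C_\Delta/M\le\epsilon.$$

**Step 5: the cost of a steep window.** Call $\omega$ *good* if $M<\|h\|\le(1+4\epsilon)L$ and $\zeta\le1/\|h\|$. Steps 1–4 show that $\mu(\text{good})\ge1-C\epsilon-o(1)$.

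Along each direction $\phi_j$ the function $G$ is convex, so it has at most two monotone pieces. The conditional density of $\lambda$ under $Q$ is at most one. Changing variables from $\lambda$ to $G$,

$$\mathbb E_Q\big[e^{-\epsilon\rho(G)}|\Gamma_{\phi_j}|\ \big|\ \omega\big]\le2\int_{-\infty}^\infty e^{-\epsilon\rho(x)}dx<\infty.$$

For good $\omega$ it follows that

$$\mathbb E_Q[e^{-\epsilon\rho(G)}\,|\,\omega]\le\zeta+\frac6{\|h\|}\sum_j\mathbb E_Q\big[e^{-\epsilon\rho(G)}|\Gamma_{\phi_j}|\ \big|\ \omega\big]\le\frac{C_*}{\|h\|},$$

where $C_*$ depends only on $\epsilon$ and $\Delta$. By (16),

$$D_\omega+\epsilon\,\mathbb E_P[\rho(G)\,|\,\omega]\ge\ln(\|h\|/C_*).\tag{28}$$

The left side of (28) is nonnegative for every $\omega$, and by (18) its mean is at most $(1+\epsilon)\sigma$. Take $M\ge2C_*$, so that $x^{-2}\ln(x/C_*)$ decreases for $x\ge M$. Then

$$(1+\epsilon)\,\sigma\ge\frac{\ln(L/C_*)}{(1+4\epsilon)^2L^2}\;2w\Delta\;\mu(\text{good}).$$

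Insert (15), let $w\to0$, and then let $\epsilon\to0$. The result is

$$\dot I_{\rm traj}-w\ge(1-o(1))\,\frac{2w\ln L}{L^2}=\Big(\frac12-o(1)\Big)\,w\,\frac{\ln\ln(1/w)}{\ln(1/w)}.$$

With (8), this proves (7). It also proves (6) for $\beta$ below some universal $\beta_0$. For $\beta\ge\beta_0$, the factor $\ln\ell/\ell$ lies between two positive constants, and (6) follows from (9) and (22). The theorem is proved. ∎

### 4.3. Discussion

The threshold trigger explains the form of (2). Each kick extracts about $L^2/2$ of work and costs about $L^2/2+\ln L$ nats. The extra $\ln L$ arises because exceeding the threshold locates the velocity to within $1/L$, a precision that a kick cannot use. This resembles the unavailable information of error-free feedback [15]. One could blur the threshold, but the kick would then reveal the sensor's noise to the particle. Inequality (28) expresses this alternative: either the trajectory is confined to the thin layer where $G$ is moderate, or $\rho(G)$ is large.

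Stationary Gaussian feedback cannot approach equality at any depth. Precisely, there is a universal $c>0$ such that
$$\dot I_{\rm traj}\ge(1+c)\beta$$
whenever $f$ is a stationary centered Gaussian process, as in the model of [2]. Otherwise (22) would yield a sequence of such controllers satisfying (23). For a direction from Step 2, $H_\phi=-(\psi,f)$ would be centered Gaussian, with variance of order $w$ by (25). This contradicts $\mathbb E[H_\phi\tilde H_\phi]=o(w)$.

The theorem also fixes the cost of a digital memory. The Shannon entropy of a discrete record, including any information in its timing, is at least $I(v_0^t;y_0^t)$. Both upper bounds in section 2.3 were bounds on this entropy. So (6) and (7) hold unchanged for the least entropy rate of a controller with a discrete record. Since $v=x-\hat x$, they can also be read as bounds for zero-delay coding of the Ornstein–Uhlenbeck process, with reconstructions $\hat x$ admissible under section 2.1.

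## 5. Summary

For a single Brownian particle with linear friction, the top of the information hierarchy stays apart from the bottom for every controller that cools. In deep cooling the relative excess is bounded below by a constant. In weak cooling it can vanish, but only as $\ln\ln(1/w)/(2\ln(1/w))$, and a threshold trigger is optimal to that order. We have not optimized the constants in (6), and the exact value of $\mathcal I(\beta)$ at fixed $\beta$ remains open.

## Appendix A. The slope estimate

Here we prove (21), writing $\Gamma=\Gamma_\phi$.

In the second line of (19), replace $f$ by $\sqrt2\bar F$ and clip the result to $[-1,1]$. This defines a $\mathcal V$-measurable variable $\chi$. By (12), $\mathbb E_P(\chi-\tilde H)^2\le16\sigma$, and so (17) gives $\|\chi-\tilde H\|_Q\le C\sqrt\sigma$.

Equation (20) implies $\|\Gamma\|_Q\le N$ and $\mathbb E_Q[\chi(H-\Gamma)]=0$. Hence

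$$\mathbb E_Q[H\tilde H]=\mathbb E_Q[(H-\Gamma)(\tilde H-\chi)]+\mathbb E_Q[\Gamma\tilde H].$$

On $|Z|\le R$ we use $|\Gamma\tilde H|\le(|H|+|\Gamma|)\,|\tilde\Gamma|$. The Cauchy–Schwarz inequality then gives

$$\mathbb E_Q[H\tilde H]\le CN\big(\sqrt\sigma+\|\tilde\Gamma\,\mathbf 1_{|Z|\le R}\|_Q+\|\tilde H\,\mathbf 1_{|Z|>R}\|_Q\big).\tag{A.1}$$

To bound the middle term, fix $(\omega,u^\perp)$ and write $G=g(Z)$. Then $g''\ge-c_\phi$ and $|\Gamma|\le\sqrt2\,|g'|$. Put

$$m(x)=\frac1\delta\int_{x-3\delta}^{x+3\delta}\tilde g^{\,2}.$$

Suppose $m(x)<1$. Then each of $[x,x+\delta]$ and $[x+2\delta,x+3\delta]$ contains a point where $|g|\le\sqrt{m(x)}$. The mean value theorem and $g''\ge-c_\phi$ give $g'(x)\le2\sqrt{m(x)}/\delta+3c_\phi\delta$. The mirror intervals give the same bound on $-g'(x)$. So

$$\min(|g'(x)|,1)\le2\sqrt{m(x)}/\delta+3c_\phi\delta,$$

and this is trivial when $m(x)\ge1$.

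Square this inequality and integrate over $|x|\le R$ against the Gaussian density. That density varies by at most a factor $C_R$ on $[-R-3,R+3]$, so

$$\|\tilde\Gamma\,\mathbf 1_{|Z|\le R}\|_Q^2\le C_R\,\delta^{-3}\,\mathbb E_Q\tilde G^2+Cc_\phi^2\delta^2.$$

Finally, $\tilde G^2\le5\rho(G)$, so (17) and (18) give $\mathbb E_Q\tilde G^2\le12\sigma$. Substituting in (A.1) proves (21).

## Appendix B. Second moments in deep cooling

We use the choices of section 4.1. For large $t$, averaging over $s$ gives $\mathbb E_Pv_{s+a}^2\le2T_{\rm kin}\le4/\kappa$ for all $a\in[0,\Delta]$. For a smooth deterministic $g$, equation (3) gives

$$(g,f)=[gv]_s^{s+\Delta}+(g-\dot g,v)-\sqrt2\int_Jg\,dB.\tag{B.1}$$

Both $g=\phi$ and $g=(1+\beta)\psi$ satisfy $|g|\le C\kappa^{1/2}$ and $|\dot g|\le C\kappa^{3/2}$. For them, (B.1) has second moment at most $C$ under $P$. The same holds under $Q$, since $(g,f)$ depends only on $\omega$.

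The remaining part of $H$ is $-2\beta(1+\beta)(\psi,v)$. It integrates $v$ against a weight of total mass at most $C\sqrt\kappa$. Hence $\mathbb E_PH^2\le C$.

Under $Q$ and given $\omega$, the process $v$ is Gaussian with variance at most $1/\kappa$. So $H$ is conditionally Gaussian with variance $V\le C$. Applying (16) to multiples of $H$ gives

$$\big(\mathbb E_P[H|\omega]-\mathbb E_Q[H|\omega]\big)^2\le2VD_\omega.$$

Thus $\mathbb E_QH^2\le C(1+\sigma)$, and $N\le C$ when $\sigma\le1$.

## Appendix C. Covariance in weak cooling

We prove (25), working on the whole interval $[0,t]$. Under the true law, $dz=dB-h\,dr$. Let $g$ be piecewise absolutely continuous and determined by $f$. Under the reference law, $\exp(a\int g\,dz-\frac{a^2}2\int g^2)$ has mean one for every real $a$. Applying (16) and optimizing over $a$,

$$\Big|\mathbb E\int g\,dz\Big|\le\Big(2d\;\mathbb E\int g^2\Big)^{1/2}.\tag{C.1}$$

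First take $g=h$. We have $\ln(q/\hat p)=\int h\,dz+\frac12\int h^2$. By (13), (14) and (23), its mean is $wt(1+o(1))$. Since $d=o(wt)$, inequality (C.1) forces

$$\mathbb E\int_0^th^2=2wt\,(1+o(1)).\tag{C.2}$$

Next fix $a\in[0,\Delta]$. Take $g_r=0$ for $r<a$, and otherwise

$$g_r=h_{r-a}-e^{-a}h_r=-\sqrt2\int_{r-a}^re^{-(r'-r+a)}f_{r'}\,dr'.$$

Although $h$ depends on the future force, this $g$ is causal. Hence $\mathbb E\int g\,dB=0$, that is, $\mathbb E\int gh=-\mathbb E\int g\,dz$. By (C.1) and (C.2), uniformly in $a$,

$$\mathbb E\int_a^th_{r-a}h_r\,dr=e^{-a}\,\mathbb E\int_a^th_r^2\,dr+o(wt).$$

It remains to discard intervals of length at most $\Delta$ at the two ends. Apply the integration by parts in (B.1) to the definition (10). It gives $\mathbb Eh_r^2\le C(1+\sup_{r'}\mathbb Ev_{r'}^2)$, independently of $r$ and $t$. After division by $t$, the end intervals therefore contribute terms that vanish as $t\to\infty$. They are $o(w)$ by our choice of $t$, and averaging over $s$ gives (25).
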